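# A Short Proof of the Query Bounds for Semi-stochastic Ski Rental

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the semi-stochastic ski-rental problem, a deterministic algorithm asks for a few quantiles of an unknown input distribution and then decides when to buy. Mądry and Panigrahi showed that, to get an expected competitive ratio of $\frac{e}{e-1}+\varepsilon$ for small $\varepsilon$, $\Omega(1/\varepsilon)$ queries are necessary and $O(1/\varepsilon^{3/2})$ are sufficient. We give short, self-contained proofs of both bounds. The lower bound follows from a translation and a union bound, and the upper bound from averaging over the classical randomized strategy. With a different choice of quantiles, the same averaging shows that $O(1/\varepsilon)$ queries suffice, which closes the gap.

**Keywords and phrases** online optimization, ski rental, quantile queries

## 1 Introduction

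An online algorithm knows nothing about its future input, while a stochastic algorithm knows the whole input distribution. In practice, knowledge of the distribution is usually partial and has to be paid for. The *semi-stochastic* model of Mądry and Panigrahi [10] captures this with a game in two stages. First, the algorithm spends a budget of queries on the distribution, choosing each query in the light of the earlier answers. Then it faces an input drawn from any distribution that agrees with the answers. The question is how large a budget is needed for a given performance.

The main result of [10] is a pair of bounds on this budget for the ski-rental problem. In this paper, we give simpler proofs of both.

### 1.1 The ski-rental problem

Skis can be rented at unit rate or bought for a price of 1. The duration of skiing is a random variable $X\ge0$ with an unknown density. A *query* is a level $p\in(0,1)$, and its *answer* is a number $y$ with $\Pr[X\le y]=p$. After its queries, the algorithm chooses a strategy $S(k)$, where $k\geq 0$. On duration $x$, this strategy pays $x$ if $x\le k$ and $1+k$ otherwise. The offline optimum pays $\min\{x,1\}$.

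As in [10], performance is measured by the expectation of the ratio of these two costs. We write the ratio as $1+L(k,x)$ and call $L\geq 0$ the *loss*. For $k\le1$,

$$
L(k,x)=\begin{cases}0&\text{if }x\le k,\\[2pt] \dfrac{1+k}{\min\{x,1\}}-1&\text{if }x>k.\end{cases}
$$

We put $\ell(k,X)=\mathbb E\,L(k,X)$ and $\beta=\frac1{e-1}$. Thus an expected ratio of $\frac e{e-1}+\varepsilon$ means an expected loss of $\beta+\varepsilon$.

▶ **Theorem 1** (Lower Bound). *Let $0<\varepsilon<\frac{e-2}{e-1}$ and $q<\frac1{450\varepsilon}$. The adversary can answer any $q$ adaptively chosen queries so that, for every $k\ge0$, there is a density that agrees with all the answers and on which $S(k)$ has expected competitive ratio greater than $\frac e{e-1}+\varepsilon$.*

▶ **Theorem 2** (Upper Bound). *For every $q\ge1$, there is a deterministic algorithm that asks $q$ non-adaptive queries, performs $O(q^2)$ arithmetic operations and comparisons, and has expected competitive ratio at most $\frac e{e-1}\left(1+\frac{1+\ln q}{q}\right)$.*

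Theorem 1 contains Theorem 1 of [10], which is stated for $\varepsilon\le\frac{e-2}{4(e-1)}$. Theorem 2 gives ratio $\frac e{e-1}+\varepsilon$ in polynomial time with $O(\frac1\varepsilon\log\frac1\varepsilon)$ queries when $\varepsilon<1/2$. For larger $\varepsilon$, the 2-competitive strategy $S(1)$ needs no queries. It therefore implies the $O(1/\varepsilon^{3/2})$ bound, which is Theorem 2 of [10].

The next theorem is not needed to recover the results of [10], but it takes only a few more lines.

▶ **Theorem 3** (Tight Upper Bound). *Theorem 2 also holds with the ratio $\frac e{e-1}\left(1+\frac6{q+1}\right)$. Hence the query budget that a deterministic algorithm needs for expected ratio $\frac e{e-1}+\varepsilon$ is $\Theta(1/\varepsilon)$ as $\varepsilon\to0$.*

### 1.2 Our Techniques

The upper bound in [10] forbids thresholds below a cut-off and then determines the worst input distribution for the remaining thresholds. This takes a mass-shifting argument, an appeal to the fact that a worst distribution equalizes all thresholds, and a differential equation. We never look for a worst distribution. Our algorithm minimizes an explicit upper bound on the loss, namely the loss on a rounded input plus a penalty for the rounding. The minimum is at most a weighted average, and one elementary integral bounds that average. The exponent improves because we pay the average penalty, whereas [10] pays the largest rounding error above the cut-off.

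For the lower bound, we keep the hard density of [10] and its idea of moving mass to the left without crossing an answer. There, each interval between answers is collapsed to its left end. The gain is estimated by an integral on each interval and summed by Cauchy–Schwarz, with separate arguments for small and large thresholds in $[0,1]$. We move mass by one fixed distance $h$. Each answer blocks at most $h$ of the mass, so a union bound suffices, and a single inequality covers all $k<1$.¹

¹ This also avoids Fact 1 of [10], which is misstated: it uses $1-(1+\Delta)e^{-\Delta}\ge\Delta^2$, while the left side is at most $\Delta^2/2$. The slip affects only the constant in that proof.

### 1.3 Related Work

The closest work is [10], from which we also take equally spaced queries and the use of a cut-off. We know of no other proof of its bounds. The randomized strategy that buys at time $k\in[0,1]$ with density $e^k/(e-1)$ is due to Karlin, Manasse, McGeoch and Owicki [8], and identity (4) below is its standard analysis. As observed in [10], this strategy implies that every *known* distribution has a deterministic threshold with ratio at most $\frac e{e-1}$. Our averaging lemma is a robust form of that observation. Minimizing an estimate plus a bound on its error is a standard device in learning theory.

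Quantile queries have also been studied in auction design [2, 7]. In particular, Hu, Huang, Shen and Wang [7] round a distribution down to its queried quantiles, and use square-root spacing of the kind that appears in Theorem 3. Ski rental has been considered with other kinds of partial information, including samples [1, 4], predicted distributions [3, 9], and intervals with guaranteed probabilities [5, 6]. Our proofs do not rely on any of these results.

### 1.4 Roadmap

Section 2 proves Theorem 1. Section 3 proves Theorem 2 and then refines it to Theorem 3. Section 4 lists some open questions.

## 2 A Lower Bound on the Number of Queries

**Proof of Theorem 1.** If $q=0$, take $X$ uniform on $(k,k+\eta)$. As $\eta\to0$, the ratio tends to $(1+k)/\min\{k,1\}\ge2$, which exceeds $\frac e{e-1}+\varepsilon$. So assume $q\ge1$, and hence $\varepsilon<1/450$.

Let $A=\beta-3\varepsilon$, so that $1/2<A<1$. The adversary answers truthfully for the following random variable $X$. On $[0,1]$ it has density $Axe^{1-x}$, which is increasing, is at most 1, and has total mass $A(e-2)>1/3$. The remaining mass

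$$B=1-A(e-2)=\beta+3(e-2)\varepsilon\ \ge\ \beta+2\varepsilon$$

is uniform on $[2,3]$.

If $k\ge1$, then $S(k)$ pays at least 2 whenever $X\ge2$. So $\ell(k,X)\ge B>\beta+\varepsilon$, and we are done. If $k<1$, then since $(1+k-x)e^{1-x}$ is the derivative of $(x-k)e^{1-x}$,

$$\ell(k,X)=A\int_k^1(1+k-x)e^{1-x}\,dx+Bk=A(1-k)+Bk.\tag{1}$$

Put $h=15\varepsilon$. Call $x\in(k,1)$ *movable* if $[x-h,x]$ contains neither $k$ nor an answer. Let $X'=X-h$ if $X$ is movable, and $X'=X$ otherwise. Then $X'$ has a density, and it agrees with every answer because no mass crosses one.

Since the density of $X$ is increasing on $[0,1]$, we have $\Pr[k<X<1]\ge(1-k)/3$. Each answer, and $k$ itself, blocks an interval of length $h$, whose part in $(k,1)$ has mass at most $h$. As $q+1\le2q$,

$$\Pr[X\text{ is movable}]\ \ge\ \frac{1-k}3-2qh.$$

A movable $x$ satisfies $k<x-h<x<1$, so moving it raises the loss by $(1+k)\left(\frac1{x-h}-\frac1x\right)\ge h$. Together with (1), this gives

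$$\ell(k,X')\ \ge\ \Big(A+\frac h3\Big)(1-k)+Bk-2qh^2\ \ge\ \beta+2\varepsilon-450q\varepsilon^2\ >\ \beta+\varepsilon,$$

because both $A+h/3$ and $B$ are at least $\beta+2\varepsilon$. ◀

## 3 An Algorithm with Penalized Thresholds

Let $n=q+1$, and let $p_j=j/n$ for $0\le j\le n$. The algorithm is as follows.

- Query the levels $p_1,\dots,p_{n-1}$ and receive $y_1,\dots,y_{n-1}$. With $y_0=0$ and $y_n=\infty$, these cut $[0,\infty)$ into *cells* $[y_j,y_{j+1})$ of mass $p_{j+1}-p_j$.
- Let $Y$ be the left endpoint of the cell containing $X$. The distribution of $Y$ is known from the answers.
- With cut-off $a=1/n$ and penalty $\lambda(k)=1/\lfloor nk\rfloor$, output a strategy $S(k)$ that minimizes
$$V(k)=\ell(k,Y)+\lambda(k)\qquad\text{over }a\le k\le1.\tag{2}$$

To compute the minimum, consider the levels $p_j$ and the answers that lie in $[a,1]$. From one of these points up to, but not including, the next, $\lambda$ is constant and $\ell(k,Y)$ is nondecreasing. So the minimum is attained at one of these $O(q)$ points, and it can be found with $O(q^2)$ operations.

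The penalty pays for the rounding. For $0<k\le1$, let $m(k)$ be the mass of the cell containing $k$. Then

$$\ell(k,X)\ \le\ \ell(k,Y)+\frac{m(k)}k.\tag{3}$$

Indeed, on earlier cells $L(k,X)=0$. On later cells $k<Y\le X$, so $L(k,X)\le L(k,Y)$. On the cell containing $k$, we have $L(k,X)\le\frac{1+k}k-1=\frac1k$.

It remains to show that the minimum in (2) is small.

▶ **Lemma 4.** *Let $0\le a<1$, and let $Y\ge0$ be a random variable with $\Pr[Y\le a]\ge a$. Let $\lambda\ge0$ be a function with average $\bar\lambda$ on $[a,1]$. Then $\mu=\inf_{a\le k\le1}\big(\ell(k,Y)+\lambda(k)\big)$ satisfies $1+\mu\le\frac e{e-1}(1+\bar\lambda)$.*

**Proof.** For $y>0$ and $u=\min\{y,1\}$,

$$\int_0^1L(k,y)\,e^k\,dk=\int_0^u\Big(\frac{1+k}u-1\Big)e^k\,dk=\Big[\frac{ke^k}u-e^k\Big]_0^u=1.\tag{4}$$

Hence $\int_a^1L(k,y)e^k\,dk$ is at most 1, and it is 0 if $y\le a$. Since $e^k$ is increasing, its average on $[a,1]$ is at least its average $e-1$ on $[0,1]$. Therefore

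$$\mu(e-1)(1-a)\le\int_a^1\big(\ell(k,Y)+\lambda(k)\big)e^k\,dk\le\Pr[Y>a]+e(1-a)\bar\lambda\le(1-a)(1+e\bar\lambda).$$

Divide by $(e-1)(1-a)$ and add 1. ◀

**Proof of Theorem 2.** We have $m(k)/k=1/(nk)\le\lambda(k)$. By (3), the expected ratio of the algorithm is at most $1+\min V$. Lemma 4 applies because $\Pr[Y=0]=1/n=a$. The penalty takes the values $1,\frac12,\dots,\frac1q$ on $q$ intervals of equal length, so $\bar\lambda\le(1+\ln q)/q$. ◀

### 3.1 Removing the Logarithm

The logarithm comes from small thresholds, where the error $m(k)/k$ is large. We make the early cells lighter and let the cut-off depend on the answers.

**Proof of Theorem 3.** Run the same algorithm with

$$p_j=(j/n)^2,\qquad \lambda(k)=2/\lfloor n\sqrt k\rfloor,$$

and let $a=p_s$ be the largest of $p_1,\dots,p_n$ that satisfies $\Pr[Y\le p_s]\ge p_s$. This exists because $\Pr[Y=0]=p_1$. The penalty equals $2/j$ on $[p_j,p_{j+1})$, so the minimum is computed as before.

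Let $k\in[a,1]$ lie in the cell $[y_{i-1},y_i)$, so that $\Pr[Y\le k]=p_i$. Then $p_i\le k$. Otherwise we would have $p_i>a$ and $\Pr[Y\le p_i]\ge p_i$, contrary to the choice of $a$. Thus $i\le n\sqrt k$, and

$$\frac{m(k)}k=\frac{2i-1}{n^2k}\le\frac2{n\sqrt k}\le\lambda(k).$$

By (3), the expected ratio is again at most $1+\min V$.

If $a=1$, then $Y\le1$ always and $V(1)=2/n$, which suffices. Otherwise, each of the $n-s$ intervals $[p_j,p_{j+1})$ in $[a,1]$ contributes $\frac2j\cdot\frac{2j+1}{n^2}\le\frac6{n^2}$ to $\int_a^1\lambda$. Since $1-a=(n-s)(n+s)/n^2$, we get $\bar\lambda\le6/(n+s)\le6/n$, and Lemma 4 gives the stated ratio. The matching lower bound is Theorem 1. ◀

▶ **Remark.** Both upper bounds also hold for distributions with atoms, if the answer to $p$ is any $y$ with $\Pr[X<y]\le p\le\Pr[X\le y]$. Write $X=F^{-1}(U)$, where $F$ is the distribution function and $U$ is uniform on $(0,1)$. Take the $j$th cell to be the event $p_j<U<p_{j+1}$, and set $Y=y_j$ on it. On this event $y_j\le X\le y_{j+1}$. So (3) holds with $m(k)=p_i-p_{i-1}$ for $y_{i-1}\le k<y_i$. Also $\Pr[Y=0]\ge p_1$, and the rest of the proofs is unchanged.

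## 4 Conclusion and Future Work

Deterministic semi-stochastic ski rental needs $\Theta(1/\varepsilon)$ quantile queries to reach expected ratio $\frac e{e-1}+\varepsilon$ as $\varepsilon\to0$. Since our algorithms are non-adaptive, adaptivity saves at most a constant factor. We have not optimized the constants, and it would be interesting to know the leading constant with and without adaptivity.

Lemma 4 turns a randomized strategy into a guarantee for a deterministic rule with partial information. A natural next step is to try the same argument on related rent-or-buy problems, such as the Bahncard problem and ski rental with several slopes.
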